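# Exactness of the Least Squares Formulation for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Moré formulated the complementarity problem as a bound-constrained least squares problem and gave conditions under which a particular stationary point is a solution. We determine the matrices for which this formulation cannot fail. All stationary points solve the linear complementarity problem, for every feasible right-hand side, if and only if the matrix is both a $P_0$-matrix and a $Q_0$-matrix. This class strictly contains the row sufficient matrices, which play the same role for the quadratic programming formulation. We also show that, on every linear complementarity problem, the gradient projection method with an Armijo search converges from any nonnegative starting point, even when the level sets are unbounded. For matrices in $P_0\cap Q_0$ the limit solves the problem or, if the problem is infeasible, the nearest feasible problem. The error after $k$ iterations is then $O(k^{-1/2})$, and this order is sharp. Convergence is R-linear if the limit is strictly complementary.

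## 1 Introduction

Minimization methods for complementarity problems face two difficulties. The iterates may approach a stationary point that is not a solution, and they may have no limit point at all. Convergence theorems usually exclude the first by a regularity assumption and the second by a boundedness assumption. In this paper we ask exactly when these assumptions can be dropped for one formulation.

Given $f:\mathbb{R}^n\to\mathbb{R}^n$, Moré [15] replaced the complementarity problem

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 \tag{1.1}$$

by the least squares problem

$$\min\{\theta(x,y): x\ge0,\ y\ge0\},\qquad \theta(x,y)=\tfrac12\|f(x)-y\|^2+\tfrac12\sum_{i=1}^n(x_iy_i)^2. \tag{1.2}$$

We are mainly concerned with $f(x)=Mx+q$, in which case (1.1) is denoted by $\mathrm{LCP}(q,M)$. The vector $q$ is *feasible* if $Mx+q\ge0$ for some $x\ge0$, and *strictly feasible* if $Mx+q>0$ for some $x\ge 0$. We say that (1.2) is *exact* for $M$ if, for every feasible $q$ and every stationary point $(x,y)$, the vector $x$ solves $\mathrm{LCP}(q,M)$.

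The corresponding question for the quadratic program

$$\min\{x^T(Mx+q): x\ge0,\ Mx+q\ge0\} \tag{1.3}$$

was settled by Cottle, Pang, and Venkateswaran [7]. Its Kuhn-Tucker points are solutions for every $q$ if and only if $M$ is row sufficient. For (1.2), Moré [15] gave a regularity condition that is necessary and sufficient at a given stationary point, and verified it for $P$-matrices and positive semidefinite $S$-matrices, among others. Further sufficient conditions for (1.2) and related bound-constrained formulations are due to Friedlander, Martínez, and Santos [10], Solodov [16], and Andreani, Júdice, Martínez, and Patrício [3]. The matrices for which (1.2) is exact do not seem to have been identified.

Other approaches reach the $P_0$-matrices, that is, the matrices with nonnegative principal minors. Stationary points of the Fischer-Burmeister merit function are solutions in this case (Facchinei and Soares [9]), but they need not exist, because a feasible problem need not be solvable. The regularization method of Facchinei and Kanzow [8] assumes that the solution set is nonempty and bounded. Boundedness assumptions can be avoided for row sufficient matrices by applying the theory of Luo and Tseng [13] to (1.3). The recent gradient projection method of Xiao, Zhang, and Zhong [17], which minimizes a residual over the complementarity set, covers $P$-matrices.

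We prove that (1.2) is exact for $M$ if and only if $M\in P_0\cap Q_0$, where $Q_0$ is the class of matrices for which every feasible problem is solvable. Thus, among $P_0$-matrices, the least squares formulation works whenever feasibility implies solvability. The class $P_0\cap Q_0$ was studied by Aganagić and Cottle [2], who characterized it through principal pivot transforms and showed that Lemke's method processes it. We know of no descent method that has been shown to converge for the whole class, and we show that gradient projection on (1.2) does.

Section 2 establishes a sign property of $P_0\cap Q_0$, and Section 3 contains the characterization of exactness. Consequences for nonlinear problems are given in Section 4. In Section 5 we prove that the gradient projection iterates are bounded and convergent for arbitrary $M$ and $q$. The rate of convergence is the subject of Section 6.

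Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the vector of ones, $X=\mathrm{diag}(x_i)$, and $Y=\mathrm{diag}(y_i)$. We write $v_+=\max(v,0)$ and $v_-=\min(v,0)$. For an index set $\mathcal E$, the symbols $v_{\mathcal E}$ and $M_{\mathcal E}$ denote a subvector and a principal submatrix, and $\mathcal E^c$ is the complement of $\mathcal E$.

## 2 Global Properties

We use several standard facts from Cottle, Pang, and Stone [6]. A matrix $M$ is in $P_0$ if and only if each $v\ne0$ has an index $i$ with $v_i\neq0$ and $v_i(Mv)_i\ge0$. In this case $M^T\in P_0$, and $M+\varepsilon I$ is a $P$-matrix for all $\varepsilon>0$. If $M$ is a $P$-matrix, then each $v\ne0$ has an index with $v_i(Mv)_i>0$, and $\mathrm{LCP}(q,M)$ has a unique solution, which is continuous in $q$.

Define the polyhedral cones

$$K=\{y-Mx: x\ge0,\ y\ge0\},\qquad G=\{\eta:\eta\ge0,\ M^T\eta\le0\}.$$

The feasible vectors form $K$, and the strictly feasible vectors form its interior. By the Farkas lemma, $q\in K$ if and only if $\eta^Tq\ge0$ for all $\eta\in G$. Moreover, $q$ is interior to $K$ if and only if $\eta^Tq>0$ for all nonzero $\eta\in G$.

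**Definition 2.1** *A vector $z\in\mathbb{R}^n$ is a blocking vector for $M$ if $z$ has a positive component and, for each index $i$, either*

$$z_i>0,\quad (M^Tz)_i<0,\qquad\text{or}\qquad z_i\le0,\quad (M^Tz)_i\ge0. \tag{2.1}$$

We want to show that a matrix in $P_0\cap Q_0$ has no blocking vector. The main step is the following lemma. When $\mathcal B$ is the support of $a$, it is close to the necessary condition of Aganagić and Cottle [2], but we need it for larger sets $\mathcal B$ as well.

**Lemma 2.2** *Let $M\in P_0\cap Q_0$, and let $\mathcal B$ be an index set. If there is a nonzero $a\ge0$ with*

$$a_{\mathcal B^c}=0,\qquad Ma\ge0,\qquad (Ma)_{\mathcal B}=0,$$

*then there is a nonzero $\eta\in G$ with $\eta_{\mathcal B^c}=0$ and $(M^T\eta)_{\mathcal B}=0$.*

**Proof.** We use induction on the size of $\mathcal B$. Let $\mathcal A\subset\mathcal B$ be the support of $a$. For each $j\in\mathcal B\setminus\mathcal A$, the vector $a$ satisfies the hypothesis for $\mathcal B\setminus\{j\}$. Hence there is a nonzero $\eta^j\in G$ such that $\eta^j$ vanishes outside $\mathcal B\setminus\{j\}$ and $M^T\eta^j$ vanishes on $\mathcal B\setminus\{j\}$. If $(M^T\eta^j)_j=0$ for some $j$, we can take $\eta=\eta^j$. We may therefore assume that

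$$(M^T\eta^j)_j<0,\qquad j\in\mathcal B\setminus\mathcal A.$$

This assumption is vacuous when $\mathcal B=\mathcal A$.

Given $\delta>0$, set $q=y^0-Mx^0$, where

$$(x_i^0,y_i^0)=(1,-\delta),\quad i\in\mathcal B,\qquad\qquad (x_i^0,y_i^0)=(0,1),\quad i\notin\mathcal B.$$

We claim that $\mathrm{LCP}(q,M)$ has no solution. Suppose that $x$ is a solution and $y=Mx+q$, so that $y-y^0=M(x-x^0)$. For $j\in\mathcal B\setminus\mathcal A$ we have

$$0<(\eta^j)^T(y-y^0)=(M^T\eta^j)^T(x-x^0)\le (M^T\eta^j)_j\,(x_j-1),$$

and thus $x_j<1$. Hence, for large $t>0$, the vector $v=x-x^0-ta$ satisfies $v_{\mathcal B}<0$. If $i\in\mathcal B$, then $(Mv)_i=y_i+\delta>0$. If $i\notin\mathcal B$ and $v_i\ne0$, then $v_i=x_i>0$, so $y_i=0$ and $(Mv)_i=-1-t(Ma)_i<0$. Thus $v\neq0$ and $v_i(Mv)_i<0$ whenever $v_i\ne0$. This contradicts $M\in P_0$ and proves the claim.

Since $M\in Q_0$, the vector $q$ is infeasible. Hence there is an $\eta\in G$ with $e^T\eta=1$ and $\eta^Tq<0$. This inequality implies that

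$$\sum_{i\notin\mathcal B}\eta_i+\sum_{i\in\mathcal B}|(M^T\eta)_i|<\delta.$$

Any limit point of these vectors as $\delta\to0$ has the required properties. ■

We also need the lemma of Knaster, Kuratowski, and Mazurkiewicz [12]. Let $\Lambda$ be the simplex of vectors $\lambda\ge0$ with $e^T\lambda=1$ and support in $\mathcal P$, and let $F_i$, $i\in\mathcal P$, be closed subsets of $\Lambda$. If each $\lambda\in\Lambda$ belongs to some $F_i$ with $\lambda_i>0$, then the sets $F_i$ have a common point.

**Theorem 2.3** *If $M\in P_0\cap Q_0$, then $M$ has no blocking vector.*

**Proof.** Suppose that $z$ is a blocking vector, and set

$$g=M^Tz,\qquad \mathcal P=\{i:z_i>0\},\qquad \gamma=\min_{i\in\mathcal P}\min(z_i,-g_i)>0.$$

Fix $\delta>0$ with $\delta\sum_i|z_i|\le\frac12\gamma$. For $\varepsilon\in(0,1)$ and $\lambda\in\Lambda$, let $x$ be the solution of the linear complementarity problem with matrix $M+\varepsilon I$ and vector $\lambda+\delta e-(M+\varepsilon I)\lambda$. If $y$ is its slack, then

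$$y-\lambda-\delta e=(M+\varepsilon I)(x-\lambda),\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{2.2}$$

We cannot have $x=\lambda$, because then $y>0$ and $x\ne0$. Since $M+\varepsilon I$ is a $P$-matrix, there is an index $i$ with

$$(x_i-\lambda_i)(y_i-\lambda_i-\delta)>0.$$

The factors cannot both be positive because $x_iy_i=0$. Hence both are negative, and in particular $\lambda_i>0$. For fixed $\varepsilon$, the closed sets

$$F_i=\{\lambda\in\Lambda: x_i\le\lambda_i,\ y_i\le\lambda_i+\delta\},\qquad i\in\mathcal P,$$

therefore have a common point $\lambda$.

For this $\lambda$, let $a=x-\lambda$ and $b=y-\lambda-\delta e$. If $i\in\mathcal P$, then $a_i\le 0$ and $b_i\le0$, and one of them is at most $-\lambda_i$. Thus $z_ib_i-g_ia_i\le-\gamma\lambda_i$. If $i\notin\mathcal P$, then $a_i\ge0$ and $b_i\ge-\delta$, and thus $z_ib_i-g_ia_i\le\delta|z_i|$. Adding these inequalities and using (2.2), we obtain

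$$\varepsilon z^T(x-\lambda)=z^Tb-g^Ta\le-\tfrac12\gamma.$$

Hence $\|x\|\to\infty$ as $\varepsilon\to0$.

Choose a sequence of values $\varepsilon\to0$ along which $x$ has a fixed support $\mathcal B$ and $x/\|x\|$ converges to some $a^*$. Then (2.2) shows that $y/\|x\|$ converges to $Ma^*$, so $a^*$ satisfies the hypothesis of Lemma 2.2. The vector $\eta$ provided by that lemma satisfies $\eta^Ty=0$ and $\eta^TMx=0$ along the sequence. Multiplying (2.2) by $\eta^T$ gives

$$0=\varepsilon\eta^Tx+(1-\varepsilon)\eta^T\lambda+\delta\eta^Te-(M^T\eta)^T\lambda.$$

This is impossible, since every term on the right is nonnegative and $\delta\eta^Te>0$. ■

## 3 Stationary Points

In this section $f(x)=Mx+q$. We write

$$u=(x,y),\qquad A=(M,\,-I),\qquad r=Au+q=Mx+q-y.$$

The pair $(x,y)\ge0$ is stationary for (1.2) when

$$M^Tr+Y^2x\ge0,\qquad X^2y-r\ge0, \tag{3.1}$$

and these two vectors are orthogonal to $x$ and $y$, respectively. At a stationary point we therefore have

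$$\begin{array}{lll} r_i=x_i^2y_i>0, & (M^Tr)_i=-x_iy_i^2<0 & \text{if } x_iy_i>0,\\ r_i\le0, & (M^Tr)_i\ge0 & \text{if } x_iy_i=0.\end{array} \tag{3.2}$$

Thus $r$ is a blocking vector unless $x^Ty=0$. Sign relations of this kind are the basis of Moré's regularity condition [15, Theorem 3.2].

Let $\bar q$ be the projection of $q$ onto $K$. We call $\mathrm{LCP}(\bar q,M)$ the *nearest feasible problem*. Since $q-r=y-Mx\in K$,

$$\theta(u)\ge\theta_*:=\tfrac12\|q-\bar q\|^2,\qquad u\ge0. \tag{3.3}$$

Equality holds if and only if $x$ solves the nearest feasible problem and $y=Mx+\bar q$.

The characterization of exactness requires two lemmas. The first shows that stationary points always exist.

**Lemma 3.1** *For any $M$ and $q$, problem* (1.2) *has a global minimizer.*

**Proof.** Take a minimizing sequence $\{u_k\}$ along which the residuals converge and each component converges in $[0,+\infty]$. Let $\mathcal J$ be the set of divergent components. The products $x_iy_i$ are bounded, so the partner of each component in $\mathcal J$ tends to zero.

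Write $u_k=v_k+d_k$, where $v_k$ vanishes on $\mathcal J$ and $d_k$ vanishes outside $\mathcal J$. Then $v_k$ converges to some $v$, and $Ad_k$ converges. A finitely generated cone is closed, so $Ad_k\to Ad$ for some $d\ge0$ that vanishes outside $\mathcal J$.

The point $v+d$ has the limiting residual. Its products $x_iy_i$ are zero for pairs that meet $\mathcal J$, and equal the limiting products for the other pairs. Hence $\theta(v+d)\le\lim\theta(u_k)$. ■

It is easy to turn a blocking vector into a stationary point for some $q$. The point of the next lemma is that $q$ can be made strictly feasible.

**Lemma 3.2** *If $M$ has a blocking vector, then there is a strictly feasible $q$ for which* (1.2) *has a stationary point whose $x$-part does not solve $\mathrm{LCP}(q,M)$.*

**Proof.** Choose a blocking vector $z$, with $g=M^Tz$, that minimizes

$$\nu(z)=|\{i:z_i<0\}|+|\{i:g_i>0\}|-|\{i:z_i>0\}|.$$

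Let $\mathcal P=\{i:z_i>0\}$ and $\mathcal O=\{i:z_i=g_i=0\}$. For disjoint subsets $\mathcal I_1,\mathcal J_1$ of $\mathcal O$ define

$$\mathcal I=\mathcal P\cup\{i:z_i<0,\ g_i=0\}\cup\mathcal I_1,\qquad \mathcal J=\mathcal P\cup\{i:z_i=0,\ g_i>0\}\cup\mathcal J_1,$$

$$G_0=\{\eta\in G:(M^T\eta)_{\mathcal I}=0,\ \eta_{\mathcal J}=0\}.$$

Call the pair $(\mathcal I_1,\mathcal J_1)$ admissible if $\eta_i=(M^T\eta)_i=0$ for all $\eta\in G_0$ and all $i\in\mathcal I_1\cup\mathcal J_1$. The pair of empty sets is admissible, so we can choose a maximal admissible pair. We show that $G_0=\{0\}$ for this choice.

No cancellation occurs when elements of $G_0$ are added. Hence there is an $\eta\in G_0$ such that the support of $(\eta,M^T\eta)$ contains the corresponding support of every element of $G_0$. If some $i\in\mathcal O$ had $\eta_i>0=(M^T\eta)_i$, we could add $i$ to $\mathcal J_1$ and retain admissibility. If it had $\eta_i=0>(M^T\eta)_i$, we could add $i$ to $\mathcal I_1$. By maximality, for each $i\in\mathcal O$ the numbers $\eta_i$ and $(M^T\eta)_i$ are both zero or both nonzero.

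Suppose that $\eta\ne0$, and consider $z+t\eta$ and $g+tM^T\eta$ for $t>0$. The entries with indices in $\mathcal P$ do not change. For an index in $\mathcal O$, the two entries remain zero or satisfy the first alternative in (2.1). For the other indices, zero entries remain zero, while nonzero entries stay fixed or move toward zero.

If one of these nonzero entries moves, let $t$ be the first value at which such an entry vanishes. Otherwise let $t=1$, and note that $\eta$ then has a positive component in $\mathcal O$. In either case $z+t\eta$ is a blocking vector with $\nu(z+t\eta)<\nu(z)$. This contradiction shows that $G_0=\{0\}$.

Now define $x,y\ge0$, with supports $\mathcal I$ and $\mathcal J$, by

$$x_i=\left(z_i^2/|g_i|\right)^{1/3},\qquad y_i=\left(g_i^2/z_i\right)^{1/3},\qquad i\in\mathcal P,$$

and by setting the remaining nonzero components to one. Since $G_0=\{0\}$, every nonzero $\eta\in G$ satisfies

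$$\eta^T(y-Mx)=\eta^Ty-(M^T\eta)^Tx>0.$$

Hence $y-Mx$ is interior to $K$, and $q=\tau(y-Mx)+\tau^3z$ is strictly feasible for small $\tau>0$.

At $(\tau x,\tau y)$ the residual is $\tau^3z$, and the vectors in (3.1) are $\tau^3(g+Y^2x)$ and $\tau^3(X^2y-z)$. Both vanish on $\mathcal P$. Outside $\mathcal P$ we have $x_iy_i=0$, so their components are $\tau^3g_i\ge0$ and $-\tau^3z_i\ge0$, and these vanish on $\mathcal I$ and $\mathcal J$, respectively. Thus $(\tau x,\tau y)$ is stationary. Finally, $\tau x$ is not a solution, because $\tau x_i>0$ and $(\tau Mx+q)_i=\tau y_i+\tau^3z_i>0$ for $i\in\mathcal P$. ■

**Theorem 3.3** *The following conditions on $M\in\mathbb{R}^{n\times n}$ are equivalent.*

(a) *$M\in P_0\cap Q_0$.*

(b) *$M$ has no blocking vector.*

(c) *For every $q$, the stationary points of* (1.2) *are precisely the pairs $(x,Mx+\bar q)$ in which $x$ solves the nearest feasible problem.*

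(d) *Problem* (1.2) *is exact for $M$.*

(e) *For every strictly feasible $q$ and every stationary point $(x,y)$ of* (1.2)*, the vector $x$ solves $\mathrm{LCP}(q,M)$.*

**Proof.** Assume (b), and let $(x,y)$ be stationary. Then $x^Ty=0$ by (3.2), so (3.1) reduces to the optimality conditions for the convex problem of minimizing $\frac12\|Au+q\|^2$ over $u\ge0$. Hence $y-Mx=\bar q$, and $x$ solves the nearest feasible problem. Conversely, such pairs attain the bound (3.3) and are therefore stationary. This proves (c).

Clearly (c) implies (d), and (d) implies (e). Lemma 3.2 shows that (e) implies (b), and Theorem 2.3 shows that (a) implies (b). It remains to derive (a) from the equivalent conditions (b) and (d).

Lemma 3.1 and (d) show that $M\in Q_0$. Suppose that $M\notin P_0$. Then there is a nonzero $z$ with $z_i(M^Tz)_i<0$ whenever $z_i\neq0$. Choose such a $z$ with maximal support and, after a change of sign if necessary, with a positive component. If $z_i=0$ and $(M^Tz)_i<0$ for some $i$, then a small increase in $z_i$ preserves the property and enlarges the support. Hence $(M^Tz)_i\ge0$ whenever $z_i=0$. Thus $z$ is a blocking vector, contrary to (b). ■

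Condition (c) shows that, for $M\in P_0\cap Q_0$, every stationary point is a global minimizer, whether or not $q$ is feasible. The equivalence of (a) and (b) characterizes $P_0\cap Q_0$ without reference to pivoting or to the vector $q$.

## 4 Regularity Conditions

We first compare Theorem 3.3 with the result for the quadratic program (1.3). A matrix $M$ is row sufficient if the inequalities $z_i(M^Tz)_i\le0$, $1\le i\le n$, imply that all these products vanish. Such a matrix has no blocking vector, so (1.2) is exact whenever (1.3) is.

The converse fails. Consider

$$M=\begin{pmatrix}1&-1&0\\0&1&-1\\1&0&0\end{pmatrix},\qquad M^Tz=\begin{pmatrix}z_1+z_3\\ z_2-z_1\\ -z_2\end{pmatrix}. \tag{4.1}$$

Condition (2.1) for $i=2,3$ forces $z>0$ or $z\le0$, and condition (2.1) for $i=1$ excludes $z>0$. Hence (1.2) is exact for $M$. On the other hand, $z=(1,0,-2)$ gives the products $(-1,0,0)$, so $M$ is not row sufficient.

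If we border (4.1) with a zero row and column, we obtain a matrix in $P_0\cap Q_0$ that is not row sufficient and has an unbounded solution set for $q=0$. Neither the results for (1.3) nor those that assume a bounded solution set cover all feasible problems with this matrix.

Stationarity depends only on first-order information, so Theorem 2.3 also applies to nonlinear problems.

**Theorem 4.1** *Let $(x,y)$ be a stationary point of* (1.2)*, where $f$ is differentiable at $x$. Assume that $[f'(x)]_{\mathcal E}\in P_0\cap Q_0$ for some index set $\mathcal E$ that contains every $i$ with $f_i(x)\ne y_i$. Then $x^Ty=0$, $y=f(x)_+$, and $x$ is a stationary point of*

$$\min\{\tfrac12\|f(v)_-\|^2:v\ge0\}. \tag{4.2}$$

*Moreover, $x$ solves* (1.1) *if and only if $f(x)+f'(x)(v-x)\ge0$ for some $v\ge0$.*

**Proof.** Relations (3.1) and (3.2) hold with $M=f'(x)$ and $r=f(x)-y$. Since $r$ vanishes outside $\mathcal E$, the vector $r_{\mathcal E}$ is a blocking vector for $M_{\mathcal E}$ unless $x^Ty=0$. Hence Theorem 2.3 shows that $x^Ty=0$, and stationarity becomes

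$$r\le0,\qquad r^Ty=0,\qquad M^Tr\ge0,\qquad x^TM^Tr=0.$$

The first two relations give $y=f(x)_+$ and $r=f(x)_-$. The last two then state that $x$ is stationary for (4.2).

If $v\ge0$ satisfies the linearized constraints, then

$$0\ge r^T[f(x)+M(v-x)]=\|r\|^2+v^TM^Tr\ge\|r\|^2.$$

Thus $r=0$, and $x$ solves (1.1). For the converse take $v=x$. ■

The linearized constraints are consistent if (1.1) is feasible and the components of $f$ are concave. They are also consistent if $f'(x)$ is an $S$-matrix, that is, if $f'(x)p>0$ for some $p\ge0$. In particular, a stationary point is a solution whenever $f'(x)$ is a $P_0$-matrix whose linear complementarity problem is solvable for all $q$. These are the matrices $P_0\cap Q=P_0\cap R_0$ of Aganagić and Cottle [1].

Moré [15] showed that $f_i(x)=y_i$ at every index where $x$ already satisfies (1.1), so $\mathcal E$ can be his set of defective indices. In Theorem 4.1 the class $P_0\cap Q_0$ then takes the place of the $P$-matrices and positive semidefinite matrices in his Corollaries 4.3 and 4.4. His other conditions depend on the signs of $f(x)$ or on nonsingularity, and are not contained in our result.

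## 5 Global Convergence

We return to $f(x)=Mx+q$ and consider the gradient projection method

$$u_{k+1}=[u_k-\alpha_k\nabla\theta(u_k)]_+,\qquad u_0\ge0. \tag{5.1}$$

The level sets of $\theta$ can be unbounded, as $M=0$ shows. We prove that the iterates are nevertheless bounded, with no assumption on $M$.

For $\mathcal J\subset\{1,\dots,2n\}$ and $p\in\mathbb{R}^n$, let

$$\Omega_{\mathcal J}(p)=\{v\ge0: Av+p=0,\ v_{\mathcal J^c}=0\}.$$

Hoffman's error bound [11] provides a constant $H\ge1$, depending only on $M$, such that

$$\mathrm{dist}(u,\Omega_{\mathcal J}(p))\le H\left(\|Au+p\|+\|u_{\mathcal J^c}\|\right),\qquad u\ge0, \tag{5.2}$$

whenever $\Omega_{\mathcal J}(p)$ is nonempty.

**Theorem 5.1** *Let $M$ and $q$ be arbitrary, and let $\{u_k\}$ be generated by* (5.1) *with any steps $\alpha_k\ge0$ such that $\theta(u_k)\le\theta(u_0)$ for all $k$. There is a constant $\Gamma$, depending only on $M$, such that*

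$$\|u_k\|^2\le\|u_0\|^2+\Gamma\rho^2,\qquad \rho=\|q\|+\sqrt{2\theta(u_0)}.$$

**Proof.** If $\rho=0$ the sequence is constant, so assume that $\rho>0$. Note that $\|Au_k\|\le\rho$ for all $k$.

Let $R_{\mathcal J}=\Omega_{\mathcal J}(0)$. For any $d=(a,b)\in R_{\mathcal J}$ we have $Ad=0$ and $d\ge0$, and thus

$$\nabla\theta(u)^Td=\sum_{i=1}^nx_iy_i(y_ia_i+x_ib_i)\ge0,\qquad u\ge0. \tag{5.3}$$

Set $\kappa=H^2(1+\|A\|)^2$. Since $\|Au\|+\|u_{\mathcal J^c}\|\le(1+\|A\|)\,\mathrm{dist}(u,R_{\mathcal J})$, the bound (5.2) shows that, for $u\ge0$,

$$\mathrm{dist}(u,R_{\mathcal J\setminus\{j\}})^2\le\kappa\,\mathrm{dist}(u,R_{\mathcal J})^2\qquad\text{if } u_j=0. \tag{5.4}$$

Define $c_{\mathcal J}=\kappa\rho^2(\kappa+2)^{2n-|\mathcal J|}$ and

$$V(u)=\max_{\mathcal J}\left\{\|u\|^2-\mathrm{dist}(u,R_{\mathcal J})^2+c_{\mathcal J}\right\}=\max_{\mathcal J}\ \max_{d\in R_{\mathcal J}}\left\{2d^Tu-\|d\|^2+c_{\mathcal J}\right\}.$$

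Let $u\ge0$ satisfy $\|Au\|\le\rho$. Taking the full index set and using (5.2) gives the first of the inequalities

$$\|u\|^2\le V(u)\le\|u\|^2+c_\emptyset, \tag{5.5}$$

and the second is clear.

We claim that $u_{\mathcal J}>0$ for any set $\mathcal J$ that attains the maximum. By (5.5), such a set satisfies $\mathrm{dist}(u,R_{\mathcal J})^2\le c_{\mathcal J}$. If $u_j=0$ for some $j\in\mathcal J$, then (5.4) gives

$$c_{\mathcal J\setminus\{j\}}-\mathrm{dist}(u,R_{\mathcal J\setminus\{j\}})^2\ge(\kappa+2)c_{\mathcal J}-\kappa c_{\mathcal J}>c_{\mathcal J}.$$

Thus $\mathcal J\setminus\{j\}$ gives a larger value than $\mathcal J$, and this contradiction proves the claim.

Now let $\mathcal J$ and $d\in R_{\mathcal J}$ attain the maximum at $u_{k+1}$. The components of $u_{k+1}$ in $\mathcal J$ are positive, so the projection in (5.1) does not affect them. Since $d$ vanishes outside $\mathcal J$, inequality (5.3) yields

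$$V(u_{k+1})-V(u_k)\le2d^T(u_{k+1}-u_k)=-2\alpha_kd^T\nabla\theta(u_k)\le0.$$

The result follows from (5.5), with $\Gamma=\kappa(\kappa+2)^{2n}$. ■

Theorem 5.1 is similar in spirit to the boundedness theorems of Block and Levin [5] for the perceptron and of Meshulam [14] for products of projections. It applies, in particular, to Moré's trust region method with Cauchy steps. For that version of the method and affine $f$, the boundedness assumption in [15, Theorem 5.1] always holds.

We now choose the step by an Armijo search. Fix $\bar\alpha>0$ and $\mu,\sigma\in(0,1)$. Let $\alpha_k$ be the first of $\bar\alpha,\sigma\bar\alpha,\sigma^2\bar\alpha,\dots$ for which $s_k=u_{k+1}-u_k$ satisfies

$$\theta(u_{k+1})\le\theta(u_k)+\mu\nabla\theta(u_k)^Ts_k. \tag{5.6}$$

We use the following case of a theorem of Attouch, Bolte, and Svaiter [4, Theorem 2.9]. Let $F$ be a proper, lower semicontinuous, semialgebraic function that is continuous on its domain. Suppose that a bounded sequence satisfies

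$$F(u_{k+1})+c_1\|s_k\|^2\le F(u_k),\qquad \mathrm{dist}(0,\partial F(u_{k+1}))\le c_2\|s_k\|$$

for positive constants $c_1,c_2$. Then the sequence converges to a critical point of $F$.

**Theorem 5.2** *For any $M$, $q$, and $u_0\ge0$, the gradient projection method with the Armijo search converges to a stationary point $(x^*,y^*)$ of* (1.2)*. If $M\in P_0\cap Q_0$, then $x^*$ solves the nearest feasible problem, and thus solves $\mathrm{LCP}(q,M)$ when $q$ is feasible. If $M\notin P_0\cap Q_0$, then $x^*$ is not a solution for some strictly feasible $q$ and some $u_0$.*

**Proof.** The projection property gives $-\nabla\theta(u_k)^Ts_k\ge\|s_k\|^2/\alpha_k$. Let $L$ be a Lipschitz constant for $\nabla\theta$ on a ball that contains $u_k$ and all trial points. Then (5.6) holds for every trial step not exceeding $2(1-\mu)/L$. Hence the search is finite, and

$$\theta(u_k)-\theta(u_{k+1})\ge-\mu\nabla\theta(u_k)^Ts_k\ge(\mu/\bar\alpha)\|s_k\|^2. \tag{5.7}$$

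Theorem 5.1 now shows that $\{u_k\}$ is bounded. Thus $L$ can be chosen independently of $k$, and $\alpha_k\ge\underline\alpha$ for some $\underline\alpha>0$.

Let $F$ be the sum of $\theta$ and the indicator function of $\mathbb{R}^{2n}_+$. The vector

$$\nabla\theta(u_{k+1})-\nabla\theta(u_k)-s_k/\alpha_k$$

belongs to $\partial F(u_{k+1})$ and has norm at most $(L+1/\underline\alpha)\|s_k\|$. Together with (5.7), this verifies the hypotheses of the theorem quoted above, so $\{u_k\}$ converges to a stationary point.

The remaining assertions follow from Theorem 3.3, since the method does not move when started at a stationary point. ■

## 6 Rate of Convergence

The minimizers of (1.2) need not be isolated or strictly complementary, so the analysis cannot rely on a nonsingular Jacobian matrix. We instead compare each iterate with a suitably chosen minimizer.

Let $\bar r=q-\bar q$ and $\Delta(u)=\theta(u)-\theta_*$. Then

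$$\Delta(u)=\tfrac12\|r-\bar r\|^2+\bar r^T(r-\bar r)+\tfrac12\|Xy\|^2. \tag{6.1}$$

For $u\ge0$ the middle term is nonnegative, because $\bar q$ is the projection of $q$ onto $K$ and $q-r\in K$. We also define

$$t(u)=\|r-\bar r\|+\max_i\min(x_i,y_i).$$

**Lemma 6.1** *For any $M$ and $q$ there are positive constants $t_0$ and $C$ with the following property. If $u\ge0$ and $t(u)\le t_0$, then there is a $\bar u\ge0$ with $\theta(\bar u)=\theta_*$ such that*

$$\|u-\bar u\|\le C\,t(u),\qquad \nabla\theta(u)^T(u-\bar u)\ge\Delta(u).$$

**Proof.** Write $t=t(u)$, and note that $r-\bar r=Au+\bar q$. If $t=0$ take $\bar u=u$.

Otherwise, let $\xi=2H(1+\sqrt{2n})$. One of the $2n+1$ intervals $(\xi^mt,\xi^{m+1}t]$, $0\le m\le2n$, contains no component of $u$. For this $m$ let

$$\mathcal J=\{j:u_j>\xi^{m+1}t\}.$$

Then $\|u_{\mathcal J^c}\|\le\sqrt{2n}\,\xi^mt$. Since $\min(x_i,y_i)\le t$, the set $\mathcal J$ does not contain both members of any pair $(x_i,y_i)$.

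Setting the components of $u$ outside $\mathcal J$ to zero shows that $\bar q$ lies within a fixed multiple of $t$ of the closed cone $\{-Av:v\ge0,\ v_{\mathcal J^c}=0\}$. There are finitely many such cones, so $\bar q$ belongs to this cone if $t_0$ is small enough. Hence $\Omega_{\mathcal J}(\bar q)$ is nonempty, and (5.2) provides a point $\bar u=(\bar x,\bar y)$ in this set with

$$\|u-\bar u\|\le H(1+\sqrt{2n})\,\xi^mt=\tfrac12\xi^{m+1}t.$$

This proves the first inequality. It also shows that $\bar u\le\frac32u$, by the definition of $\mathcal J$.

Since $\bar x_i\bar y_i=0$, we have $\theta(\bar u)=\theta_*$ and $y_i\bar x_i+x_i\bar y_i\le\frac32x_iy_i$. Therefore

$$\nabla\theta(u)^T(u-\bar u)=r^T(r-\bar r)+\sum_{i=1}^nx_iy_i\,(2x_iy_i-y_i\bar x_i-x_i\bar y_i)\ge r^T(r-\bar r)+\tfrac12\|Xy\|^2.$$

By (6.1), the right side is at least $\Delta(u)$. ■

**Theorem 6.2** *Let $u^*=(x^*,y^*)$ be the limit of the gradient projection method with the Armijo search. Assume that $\theta(u^*)=\theta_*$, as is always the case when $M\in P_0\cap Q_0$. Then*

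$$\theta(u_k)-\theta_*=O(k^{-2}),\qquad \|u_k-u^*\|=O(k^{-1/2}).$$

*If, in addition, $x^*+y^*>0$, then $\{\theta(u_k)\}$ converges Q-linearly and $\{u_k\}$ converges R-linearly.*

**Proof.** Let $\Delta_k=\Delta(u_k)$ and $\delta_k=\Delta_k-\Delta_{k+1}$. We may assume that $0<\Delta_k\le1$, since the sequence is eventually constant if some $\Delta_k$ vanishes. Below, $k$ is large and the $C_j$ are positive constants.

Since $\min(x_i,y_i)\le(x_iy_i)^{1/2}$, equation (6.1) gives

$$t(u_k)\le C_1\Delta_k^{\omega}$$

with $\omega=\frac14$. If $x^*+y^*>0$, then $\min(x_i,y_i)$ is bounded by a multiple of $x_iy_i$ near $u^*$, and we can take $\omega=\frac12$.

Let $\bar u_k$ be the point provided by Lemma 6.1 for $u_k$. The projection property implies that

$$\alpha_k\nabla\theta(u_k)^T(u_{k+1}-\bar u_k)\le s_k^T(\bar u_k-u_{k+1})\le\|s_k\|\,\|u_k-\bar u_k\|.$$

Hence Lemma 6.1 and (5.7) show that

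$$\Delta_k\le\nabla\theta(u_k)^T(u_k-\bar u_k)\le\frac{\delta_k}{\mu}+\frac{\|s_k\|\,\|u_k-\bar u_k\|}{\underline\alpha}\le C_2\,\delta_k^{1/2}\Delta_k^{\omega}.$$

The last step uses $\delta_k\le\delta_k^{1/2}\Delta_k^{1/2}\le\delta_k^{1/2}\Delta_k^{\omega}$. Thus

$$\delta_k\ge C_3\Delta_k^{2-2\omega}. \tag{6.2}$$

For $\omega=\frac12$ this is Q-linear convergence of $\{\Delta_k\}$. For $\omega=\frac14$, convexity gives

$$\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ge\tfrac12\Delta_k^{-3/2}\delta_k\ge\tfrac12C_3,$$

and thus $\Delta_k=O(k^{-2})$.

Finally, (5.7), (6.2), and the concavity of $s\mapsto s^\omega$ yield

$$\|s_k\|\le C_4\,\delta_k^{1/2}\le C_5\,\delta_k\Delta_k^{\omega-1}\le(C_5/\omega)\left(\Delta_k^\omega-\Delta_{k+1}^\omega\right).$$

Summation gives $\|u_k-u^*\|\le(C_5/\omega)\Delta_k^\omega$, and this proves both rates for the iterates. ■

The orders in Theorem 6.2 cannot be improved. Take $n=1$, $M=1$, $q=0$, and $u_0=(\tau_0,\tau_0)$ with $\tau_0>0$ and $\bar\alpha\tau_0^2\le\frac12$. Then $u_k=(\tau_k,\tau_k)$, where $\tau_{k+1}=\tau_k(1-\alpha_k\tau_k^2)$. It follows that $\tau_{k+1}^{-2}\le\tau_k^{-2}+6\bar\alpha$. Hence $\tau_k$ is bounded below by a multiple of $k^{-1/2}$, and $\theta(u_k)=\frac12\tau_k^4$ by a multiple of $k^{-2}$.

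The constants in Sections 5 and 6 involve powers of Hoffman's constant, so these results do not give polynomial complexity. Also, Theorem 5.1 does not cover the Newton steps of Moré's trust region method. Theorem 3.3 applies to any stationary point that those steps produce, but we have not proved that they remain bounded.
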